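# Learning Random Polynomial Transformations of Even Degree from $r^\gamma$ Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial transformation is the law of $p(x)$, where $x\sim\mathcal N(0,\mathrm{Id}_r)$ is hidden and the coordinates of $p:\mathbb R^r\to\mathbb R^d$ are forms of degree $\omega$. For $\omega>2$, the algorithm of Chen, Li, Li and Zhang needs odd degree, bounded tensor rank and $d\gg r$. We treat every fixed even degree $\omega\ge4$, in the average case and with no rank bound.

Suppose the coordinates of $p$ are independent Gaussian random harmonic forms. For every fixed $\gamma>0$ and $r^\gamma\le d\le e^r$, we recover $p$ up to rotation, to any accuracy $\varepsilon\ge\exp(-r^c)$, in time $\mathrm{poly}(r,d,1/\varepsilon)$. Conversely, when $d=r^{o(1)}$, polynomially many samples do not give even relative error $1/2$. For Gaussian forms that need not be harmonic, we obtain vanishing relative error on almost all outputs.

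## 1 Introduction

A generative model describes data as the image of a hidden Gaussian seed under a parametric map. One would like to know when that map can be recovered efficiently from its outputs. Polynomial maps are the basic test case.

Chen, Li, Li and Zhang [CLLZ] gave the first algorithms, for smoothed instances. They learn quadratic maps when $d\gtrsim r^2$, and maps of odd degree $\omega$ and constant tensor rank $\ell$ when $d\ge r^{\Omega(\omega\ell)}$. They ask whether bounded rank is necessary, and their theorems do not cover any even degree above two. In both theorems, the outputs outnumber the parameters of any one coordinate. This leads to the question studied here:

> *How many outputs does a typical high-rank polynomial map need before it can be learned efficiently?*

One might expect to need at least $d\ge r$, since otherwise a sample does not determine its seed. For random harmonic maps of even degree, we show that any fixed positive power of $r$ suffices, and that nothing less does.

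### 1.1 Our Contributions

**An efficient algorithm without a rank bound.** A *random harmonic network* has independent coefficient tensors, each a standard Gaussian in the space of symmetric traceless tensors. This space has a $1-O(r^{-2})$ fraction of the dimension of all symmetric tensors. By a dimension count, each coefficient tensor has rank $\Omega(r^{\omega-1})$.

**Theorem 1.1** (Informal, see Theorem 9.1). *Fix an even $\omega\ge4$ and $\gamma>0$. With high probability, a random harmonic network with $r^\gamma\le d\le e^r$ outputs can be learned to any error $\varepsilon\ge\exp(-r^c)$ in parameter distance, using $\mathrm{poly}(r,1/\varepsilon)$ samples and $d\cdot\mathrm{poly}(r,1/\varepsilon)$ time.*

**A matching threshold.**

**Theorem 1.2** (Informal, see Theorem A.1). *In the same model, let $\gamma$ be small and $d\le r^\gamma$. Every estimator needs $r^{\Omega_\omega(1/\gamma)}$ samples to achieve relative error $1/2$.*

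Thus the threshold for polynomial-time parameter recovery in this model is $d=r^{\Omega(1)}$. The first stage of our algorithm uses $r^{O_\omega(1/\gamma)}$ samples. For constant relative error, the exponent is therefore optimal up to a factor depending on $\omega$.

**Unconstrained coefficients.**

**Theorem 1.3** (Informal, see Theorem 8.4). *Take the same $\omega$ and $d$ as in Theorem 1.1, and let the coefficient tensors be standard Gaussian symmetric tensors. Then all but $o(d)$ of them can be recovered to relative error $r^{-\Omega(\gamma)}$ in polynomial time.*

These are average-case results, so they do not contain the smoothed guarantees of [CLLZ]. We do not treat odd degrees, and we reach arbitrary inverse-polynomial accuracy only for harmonic networks.

## 2 Generative Model and an Inverse Problem

Fix an even $\omega\ge4$. Let $\mathcal H\subset(\mathbb R^r)^{\otimes\omega}$ be the space of symmetric traceless tensors, $P$ the orthogonal projection onto it, and $N=\dim\mathcal H\asymp r^\omega$. For $U\in O(r)$, write $U_\omega=U^{\otimes\omega}$.

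**Definition 2.1** (Random networks). Symmetric tensors $T_1,\dots,T_d$ specify the law of $(p_1(x),\dots,p_d(x))$, where $p_a(x)=\langle T_a,x^{\otimes\omega}\rangle$ and $x\sim\mathcal N(0,\mathrm{Id}_r)$. The network is *random harmonic* if the $T_a$ are independent standard Gaussians in $\mathcal H$. It is *random dense* if they are independent standard Gaussians in the space of all symmetric tensors.

**Definition 2.2** (Parameter distance [CLLZ]).
$$d_{\mathsf G}(T,\hat T)=\min_{U\in O(r)}\max_a\|U_\omega T_a-\hat T_a\|_F.$$

For harmonic networks, coupling the seeds bounds the Wasserstein distance by $\sqrt{\omega!\,d}\;d_{\mathsf G}$.

### 2.1 Frame Recovery

Let $\mathcal S$ be the space of traceless symmetric $r\times r$ matrices, $n=\dim\mathcal S$, and $\mathrm{Ad}_U(X)=UXU^\top$. Let $J_0(X,Y,Z)=\mathrm{Tr}(XYZ)$ on $\mathcal S$.

We identify a symmetric 3-tensor $E$ with its $n\times n^2$ flattening, and $\|E\|$ is the operator norm of that matrix. By Schur's lemma, $J_0J_0^\top=\chi\,\mathrm{Id}$ for a scalar $\chi$. Put $J=J_0/\sqrt\chi$.

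**Definition 2.3** (Frame recovery). An isometry $O:\mathbb R^n\to\mathcal S$ is unknown. Given a symmetric tensor within distance $\delta$ of $J(O\cdot,O\cdot,O\cdot)$, approximate $\mathrm{Ad}_UO$ for some $U\in O(r)$.

This is tensor ring decomposition for an orthonormal family of matrices, with noise measured in spectral norm.

## 3 Technical Overview

**Small cuts expose the seed.** A joint cumulant of outputs is a sum of tensor networks, one for each connected $\omega$-regular graph. Flatten a high-order cumulant into a matrix. All graphs have comparable Frobenius norm, but those with the smallest cut have the lowest rank and dominate the spectrum. In even degree the smallest cut has two edges. The top singular space therefore gives a copy of $\mathcal S$, even when $d\ll r$.

**Finding the frame.** This copy comes in an unknown basis. Cumulants of three groups of outputs give the trace form in that basis, with relative error about $r^{-c}$. We correct the noisy form to an exact one by a cubic iteration, and then read off the basis.

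**Linear decoders.** The cumulant of an output $b$ with other outputs is linear in $T_b$. Our estimates thus have the form $\hat T_b=MT_b$ for a single operator $M$, which we never see. The obvious $M$ is accurate in Frobenius norm but may have very large singular values, and $d$ is too small to find them from the vectors $MT_b$. We show that a second cumulant matrix dominates them. Filtering by that matrix and averaging gives accuracy in operator norm.

**Refinement.** We compare the cumulants of fresh outputs with those predicted by $\hat T$. We test the difference against a network shaped like an expander, and use the result to update $\hat T$. A constant number of such updates reduces the error by a power of $r$.

## 4 Related Work

**Learning pushforwards.** The closest work is [CLLZ], from which we take the learning problem and the idea of using triple traces to identify a hidden rotation of matrix space. Worst-case hardness for ReLU generators is studied in [CLL]. Assaad [Ass] identifies a polynomial from its joint moments at correlated seeds, which are not observable here.

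**Tensor methods.** Spectral algorithms built from tensor networks appear in [MW]. Bafna, Hsieh, Kothari and Xu [BHKX] decompose power sums of random polynomials. The link between minimum cuts and the spectra of random networks is known from [Has].

**Other ingredients.** Our cubic iteration is in the spirit of the correction of approximate representations and algebras [Kaz, Kit]. Fresh data for each iteration is a standard device in alternating minimization [JNS]. The lower bound uses the iterated Gamma operators of [NP]. Edgeworth expansions on Wiener chaos were developed in [TY, MPS]; we prove the version we need, in which the dimension grows.

## 5 Preliminaries

We may assume $\gamma\le1$. Constants may depend on $\omega$ and $\gamma$, and $r$ is large. An unmarked matrix norm is the operator norm. Algorithms use real arithmetic.

Write $X\prec y$, or $X=O_\prec(y)$, if for each $\tau>0$ there is $c>0$ with $\Pr[\|X\|>r^\tau y]\le\exp(-r^c)$ for large $r$. Our random variables have polynomially bounded second moments, so such bounds pass to expectations.

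### 5.1 Standard Facts

**Fact 5.1** (Gaussian chaos). *Let $\mathcal X$ be a fixed tensor with a row index, a column index and $q=O(1)$ further indices, all of dimension $r^{O(1)}$. Contract the further indices with independent standard Gaussian vectors $g_1,\dots,g_q$ to get a matrix $X$. Then:*

1. *$\|X\|_F\prec\|\mathcal X\|_F$.*
2. *$\|X\|\prec$ the largest norm of the $2^q$ flattenings obtained by assigning each further index to the rows or the columns.*

*Both bounds persist if some disjoint pairs $g_i\otimes g_j$ are replaced by $g_i\otimes g_i-\mathrm{Id}$.*

Part 1 is hypercontractivity. Part 2 is the iterated noncommutative Khintchine inequality [HP, BLNH]. Both hold in $L^p$ with a loss of $(p\log r)^{O(1)}$. The last sentence follows by Jensen's inequality, since $gg^\top-g'g'^\top=uv^\top+vu^\top$ for the independent vectors $u,v=(g\pm g')/\sqrt2$.

**Fact 5.2** (Averaging). *If $X_1,\dots,X_s$ are i.i.d. matrices of polynomial size, $s\le r$ and $X_1\prec y$, then $s^{-1}\sum X_i-\mathbb EX_1\prec y/\sqrt s$.*

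This follows by truncation and the matrix Hoeffding inequality [Tro].

**Fact 5.3** (Representations of $O(r)$, see [GW]).

1. *The spaces $\mathcal H$ and $\mathcal S$ are irreducible and have only scalar equivariant endomorphisms. The forms of degree $\omega+2j$ contain exactly one copy of $\mathcal H$, namely $|x|^{2j}\mathcal H$.*
2. *Every invariant trilinear form on $\mathcal S$ is a multiple of $J_0$.*
3. *$\mathrm{Sym}^2(\mathcal S)$ is the sum of four inequivalent irreducibles: the trivial one, $\mathcal S$, and two of dimension $\asymp r^4$.*
4. *$P$ is a linear combination of perfect matchings of its $2\omega$ indices. A matching with $\ell$ pairs inside each side has coefficient $O(r^{-\ell})$. The symmetrizer minus $P$ is a projection of rank $O(r^{\omega-2})$.*

### 5.2 Diagrams

A *diagram* $G$ is a perfect matching of the ports of a set of vertices. Each vertex has $\omega$ ports unless we say otherwise. Placing tensors at the vertices and contracting along the edges gives its value $D_G$.

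By Wick's formula, a joint moment of forms in $x$ is the sum of all diagrams on their coefficient tensors. The joint cumulant $\kappa$ is the sum of the connected ones. For traceless tensors, diagrams with loops vanish and we discard them. All degrees are even, so every cut has an even number of edges.

Set $m=\lceil r^{\gamma/2}\rceil$ and $s=\lceil\sqrt m\rceil$. Let $k\ge20\omega/\gamma$ be an integer as in Section 7. Then
$$m^{k/2}\ge m\,r^{2\omega}.\tag{1}$$

A *block* is a set of $m$ outputs, and a *group* is a tuple of blocks. All blocks are disjoint. A vertex labelled by a block carries $(T_a)_{a\in\text{block}}$, so it has an extra *index leg* of dimension $m$. A *root* is a vertex with no tensor, whose edges are left as open legs.

Write $\kappa(A,A',\dots)$ for the tensor of joint cumulants with one output from each block of the listed groups. For a group $A$ of $j$ blocks, define
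$$V(A):\mathcal H\to\mathbb R^{m^j},\qquad (V(A)X)_{\mathbf a}=\kappa\big(p_{a_1},\dots,p_{a_j},\langle X,x^{\otimes\omega}\rangle\big).$$
This is the sum of the connected diagrams on $A$ and a root. The vector $V(A)T_b$ is observable for every output $b$.

**Lemma 5.4** (Cuts). *Let $G$ have $e$ edges, $j$ block vertices and possibly a root, and put $\Phi=(m^jr^e)^{1/2}$. Then $\|D_G\|_F\prec\Phi$. If the index legs of a set $S$ of blocks are the rows, then*
$$\|D_G\|\prec\Phi\max_X\big(r^{\mathrm{cut}(X)}m^{|X\triangle S|}\big)^{-1/2},$$
*where $X$ ranges over sets of blocks.*

*Suppose also that $G$ is connected, $|S|\ge k$, and the complement of $S$ contains a root or $k$ blocks. Then $\|D_G\|\prec\Phi/r$. If moreover $\mathrm{cut}(S)\ge4$, then $\|D_G\|\prec\Phi/(r\sqrt m)$.*

*Proof.* Each $T_a$ is a projection of a standard Gaussian tensor. Apply Fact 5.1 with one Gaussian vector per block. The projections act on the Gaussian indices and can only decrease norms.

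What remains is a tensor product of identity matrices, which we call *wires*. A wire of dimension $q$ has norm $\sqrt q$ if its ends are on the same side of the flattening, and norm $1$ otherwise. Taking $X$ to be the blocks whose Gaussian index is a row index gives the first two bounds.

For the last statements, a trivial cut costs at least $m^k$, and a nontrivial cut with $X\ne S$ costs at least $r^2m$. ∎

**Lemma 5.5** (Correlations). *Let $G,G'$ be loopless diagrams with $e$ edges on the same vertices. Let these carry independent standard Gaussians in $\mathcal H$, or in $\mathcal S$ for a vertex of degree two. Then*
$$c\,\mathbf 1[G=G']-O(1/r)\le r^{-e}\,\mathbb E[D_GD_{G'}]\le1.$$

*Proof.* The expectation is a loopless network of projections. By Cauchy–Schwarz, such a network is at most the product of the Frobenius norms of its tensors. This gives the upper bound. It also shows that replacing each projection by the symmetrizer changes the value by $O(r^{e-1})$. After that replacement the value is an average of nonnegative terms over permutations. If $G=G'$, one term equals $r^e$. ∎

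## 6 Frame Recovery

**Theorem 6.1.** *There are absolute constants $\delta_0,C>0$ such that, for $1/r\le\delta\le\delta_0$, a randomized polynomial-time algorithm solves Definition 2.3. With probability $1-e^{-r}$, its output satisfies $\|\hat O-\mathrm{Ad}_UO\|\le C\delta$ for some $U\in O(r)$.*

Write $E_a$ for the matrix slices of a symmetric 3-tensor $E$.

**Lemma 6.2.** *We have $\chi=r/4+O(1)$. There is $\mu=1/2+O(1/r)$ such that $\mathrm{Tr}(J_aJ_bJ_c)=\mu J_{abc}$ and, for every symmetric $n\times n$ matrix $Z$,*
$$\sum_gJ_gZJ_g=\frac{\mathrm{Tr}Z}{n}\mathrm{Id}+\mu\sum_a\langle Z,J_a\rangle J_a+Z',\qquad\|Z'\|_F=O(\|Z\|_F/r).$$

*Proof.* The scalar $\mu$ exists by Fact 5.3(2). If $X$ has eigenvalues $x_i$, the map $L_X:Y\mapsto(XY+YX)/2$ on symmetric matrices has eigenvalues $(x_i+x_j)/2$ for $i\le j$. The slice $J_0(X,\cdot,\cdot)$ is its compression to the hyperplane $\mathcal S$.

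Take $X=e_1e_1^\top-\mathrm{Id}/r$. The square and cube of that slice have traces $r/4+O(1)$ and $r/8+O(1)$. This gives $\chi$ and $\mu$.

The map $Z\mapsto\sum J_gZJ_g$ is self-adjoint and equivariant, so it is scalar on each summand in Fact 5.3(3). It equals $1$ on $\mathrm{Id}$ and $\mu$ on the span of the $J_a$. Its matrix entries are a rearrangement of those of $J^\top J$, so its squared Frobenius norm is $n$. Its eigenvalues on the two summands of dimension $\asymp r^4$ are therefore $O(1/r)$. ∎

*Proof of Theorem 6.1.* For a matrix $B$, let $B\cdot E$ be the sum of the three tensors obtained by applying $B$ to one index of $E$. Define
$$\Theta(E)_{abc}=\mathrm{Tr}(E_aE_bE_c),\qquad t(E)_{abc}=\tfrac1n\big(\delta_{bc}\mathrm{Tr}E_a+\delta_{ac}\mathrm{Tr}E_b+\delta_{ab}\mathrm{Tr}E_c\big),$$
$$\Psi(E)=\mu^{-1}\big(\Theta(E)-t(E)\big)-\tfrac12(EE^\top-\mathrm{Id})\cdot E.$$
The algorithm iterates $\Psi$. This map commutes with orthogonal changes of basis, so we may take $O$ to be the identity. Invariance gives $t(J)=0$, and hence $\Psi(J)=J$.

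*Boundedness.* For symmetric tensors $E,E'$,
$$\Big\|\sum_gE_gZE'_g\Big\|_F\le\Big\|\sum_gE_g^2\Big\|^{1/2}\Big\|\sum_gE_g'^2\Big\|^{1/2}\|Z\|_F=\|E\|\|E'\|\|Z\|_F.$$
Taking $Z$ to be a slice of a third tensor bounds the trilinear map behind $\Theta$ in the norm $\|\cdot\|$. Also $\|B\cdot E\|\le3\|B\|\|E\|$ and $\|t(E)\|\le3\|E\|$. Thus
$$\Psi(J+E)=J+\mathcal ME+O(\|E\|^2),\qquad\|\mathcal ME\|=O(\|E\|),$$
with $\mathcal M$ linear.

*Linearization.* Put $B=EJ^\top$. We have $\mathrm{Tr}(E_aJ_bJ_c)=(\sum_gJ_gE_aJ_g)_{bc}$. By Lemma 6.2, the derivative of $\Theta$ is $t(E)+\mu B\cdot J$, up to Frobenius error $O(\|E\|_F/r)$. Hence
$$\mathcal ME=a(E)\cdot J+\mathcal RE,\qquad a(E)=\tfrac12(B-B^\top),\qquad\|\mathcal RE\|_F=O(\|E\|_F/r).$$

By equivariance, $\mathcal M$ fixes $a\cdot J$ for every antisymmetric $a$. Therefore
$$\mathcal M^2E=\big(a(E)+a(\mathcal RE)\big)\cdot J+\mathcal R^2E.$$
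If $\|E\|\le\delta$, then $\|E\|_F\le r\delta$. The antisymmetric matrix $a$ in parentheses then has norm $O(\delta)$, and $\|\mathcal R^2E\|=O(\delta/r)$.

So $\Psi^2(J+E)$ is within $O(\delta^2+\delta/r)\le\delta/2$ of the rotation of $J$ by $e^a$. The iterates converge geometrically to $J(O'\cdot,O'\cdot,O'\cdot)$, where $\|O'-O\|=O(\delta)$.

*Reading off the frame.* The limit determines the product $X\circ Y=(XY+YX)/2$ on $\mathcal S\oplus\mathbb R\,\mathrm{Id}$ in the coordinates $O'$. Draw a standard Gaussian $X$ in this space until the top two eigenvalues of $L_X$ differ by at least $1/r$. The top gap of a GOE matrix has order $r^{-1/6}$, so each draw succeeds with probability $1-o(1)$.

The top eigenvector, signed to have positive trace, is a matrix $uu^\top$. The map $L_{uu^\top}$ has eigenvalues $0,\frac12,1$. Any orthonormal basis of its $\frac12$-eigenspace has the form $f_i=(uv_i^\top+v_iu^\top)/\sqrt2$, where $u,v_2,\dots,v_r$ are orthonormal. Finally,
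$$f_i\circ f_j=\tfrac14(v_iv_j^\top+v_jv_i^\top)+\tfrac12\delta_{ij}uu^\top.$$
We thus know all the symmetric matrix units of one orthonormal basis, which gives $\mathrm{Ad}_UO'$.

All gaps used are at least $1/r$. Stopping the iteration after $O(\log r)$ steps therefore adds error at most $1/r$. ∎

## 7 Testing Diagrams Against an Expander

Fix a connected, simple, triangle-free, $\omega$-regular graph $H$ on $\{0,1,\dots,k\}$ such that
$$\mathrm{cut}_H(X\cup\{0\})\ge2\omega\quad\text{for }X\subseteq[k],\ 1\le|X|\le k/2,\tag{2}$$
except when $X$ is a single neighbour of $0$. In that case the cut is $2\omega-2$.

Such graphs exist for all $k\ge k_0(\omega)$. Indeed, a random regular graph is an expander with probability $1-o(1)$, and has any prescribed constant girth with probability bounded below [Wor]. Expansion gives (2) for large $X$. For small $X$ the set $X\cup\{0\}$ induces a forest, and $3\omega-4\ge2\omega$.

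Let $B$ be a group of $k$ blocks, labelled by $[k]$. With $0$ as the root, $H$ defines a matrix $W(B):(\mathbb R^r)^{\otimes\omega}\to\mathbb R^{m^k}$. Put $\nu=m^kr^{(k-1)\omega/2}$. Lemma 5.4, (1) and (2) give
$$\|W(B)\|\prec\sqrt\nu.\tag{3}$$

Let $G$ be a loopless diagram of one of two kinds:

- *Rooted:* its vertices are $B$ and a root. Put $\varsigma=1$.
- *Unrooted:* its vertices are $B$ and a group $A$ of $j\ge k$ blocks. Put $\varsigma^2=m^jr^{(j-1)\omega/2}$.

View $D_G$ as a matrix whose rows are the index legs of $B$. We allow the tensors of block $v\in[k]$ to be replaced by $M_vT_a$ in $W$ and by $M_v'T_a$ in $D_G$, for fixed operators of norm at most one. Define
$$\mathcal E=W^\top D_G/(\nu\varsigma).$$

**Lemma 7.1.** *Let $\mathbb E_B$ denote expectation over the tensors of $B$.*

1. *If $G$ is rooted, then $\|\mathbb E_B\mathcal E\|\le1$.*
2. *If $G$ is connected, then $\|\mathcal E-\mathbb E_B\mathcal E\|\prec m^{-1/2}$.*
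3. *If $B$ meets more than one component of $G$, then $\|\mathbb E_B\mathcal E\|_F\prec1$.*

*Proof.* The matrix $\mathcal E$ is multilinear in the tensors $\sum_{a\in\text{block }v}M_vT_a\otimes M_v'T_a$. Split each into a centered part and its mean $mC_v$, where $C_v=M_vPM_v'^\top$. Consider the term in which the vertices of $F\subseteq[k]$ are centered and those of $Z=[k]\setminus F$ take their means. The term $F=\emptyset$ is $\mathbb E_B\mathcal E$.

By Fact 5.1, we may split each $v\in F$ into two Gaussian vertices, $v^H$ in $H$ and $v^G$ in $G$. Call these, the roots and the vertices of $A$ *outer*.

A flattening declares each outer vertex *in* or *out*. For the operator norm, the root of $H$ is out, and the root of $G$ or the index legs of $A$ are in. The operators at outer vertices can be dropped. After normalization, the powers of $m$ contribute at most $m^{-|F|/2}$. In the operator norm, there is a further $m^{-1/2}$ for each vertex of $A$ that is out.

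*A bound for the remaining network.* Order $Z$, and regard the in-vertices as earlier than $Z$ and the out-vertices as later. For $v\in Z$, let $a_v$ and $b_v$ count its $H$-edges and $G$-edges to earlier vertices. Put $\phi_v=a_v-b_v$. Let $c_G$ count the $G$-edges leaving the in-vertices, and $c_H$ the $H$-edges entering the out-vertices. We claim that the normalized network has norm at most
$$r^{\,\omega-(c_G+c_H)/2-\sum_v(\phi_v)_+}.\tag{4}$$

To prove this, apply the tensors $C_v$ in order, each as a map from its earlier legs to its later legs. As a map from $G$-ports to $H$-ports, or the reverse, $C_v$ has norm at most one. Moving one leg across costs at most $\sqrt r$. So the map at $v$ has norm at most
$$\min\big(r^{(a_v+\omega-b_v)/2},\,r^{(b_v+\omega-a_v)/2}\big)=r^{(a_v+\omega-b_v)/2-(\phi_v)_+}.$$
A wire between outer vertices costs $\sqrt r$ if they are on the same side, and $1$ otherwise.

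Every edge of $G$ and $H$ is thus charged $\sqrt r$ exactly once, except those counted by $c_G$ and $c_H$. If $G$ and $H$ have $e$ edges in total, the power of $r$ in $\nu\varsigma$ is $e/2-\omega$. This proves (4).

Declaring every outer vertex out turns (4) into a bound on the Frobenius norm. So the term indexed by $F$ has Frobenius norm
$$\prec m^{-|F|/2}\,r^{\,\omega-\mathrm{cut}_H(F\cup\{0\})/2-\sum_v(\phi_v)_+},\tag{5}$$
where now $\phi_v$ counts only edges inside $Z$.

*Part 1.* Use (4) with $c_G=c_H=\omega$.

*Part 3.* Let $X$ be a nonempty intersection of $B$ with a component of $G$, chosen with $|X|\le k/2$. Put $X$ last. The number of edges of $H-0$ touching $X$ is $(\omega|X|+\mathrm{cut}_H(X\cup\{0\})-\omega)/2$. At most $\omega|X|/2$ edges of $G$ inside $B$ touch $X$. So (2) gives $\sum_{v\in X}\phi_v\ge\omega/2$. In the exceptional case of (2), the sum is $\omega-1$. Now use (5) with $F=\emptyset$.

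*Part 2.* Here $F\ne\emptyset$. By (1), (2) and (5), it remains to treat $F=\{v\}$ with $v$ adjacent to $0$.

Suppose two vertices of $Z$ are adjacent in $H$ but not in $G$. Putting them first makes one $\phi$ equal to $1$, and (5) gives $m^{-1/2}$. We may therefore assume that $G$ contains every edge of $H[Z]$. We bound each flattening by (4).

If no vertex of $G$ is in, then all of $A$ is out, and the factor $m^{-j/2}$ suffices. Otherwise $c_G$ is even and at least $2$, since $G$ is connected. If $v^H$ is out, then $c_H=2\omega-2$ and (4) is at most one.

If $v^H$ is in, then $c_H=\omega$, and we need $\sum(\phi_y)_+\ge(\omega-c_G)/2$. Consider the $\omega-1$ neighbours of $v$ in $H-0$. In $H$ they are adjacent neither to each other nor to $0$. Each thus has exactly one $G$-edge beyond those of $H[Z]$.

At least $\omega-1-c_G$ of them have no $G$-edge to an in-vertex, and $G$ induces a partial matching on these. They contain an independent set of size at least
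$$\lceil(\omega-1-c_G)/2\rceil=(\omega-c_G)/2.$$
Put this set first. Each of its vertices has $\phi_y=1$, as required. ∎

## 8 Initialization

Until Section 9.2 we assume exact moments. A *decoder* is a procedure that returns $\hat T_b=MT_b$ for every output $b$. The operator $M$ may depend only on the blocks used so far and on independent randomness.

### 8.1 Coordinates for the Seed

Let $A$ have $k$ blocks. Define symmetric matrices $\Lambda_{\mathbf a}$ by
$$\langle\Lambda_{\mathbf a},X\rangle=\kappa(p_{a_1},\dots,p_{a_k},x^\top Xx).$$
Thus $\Lambda_{\mathbf a}$ is the sum of the connected diagrams with two ordered open legs. Joining these legs marks an oriented edge of a connected diagram. No edge is a bridge, so $\mathrm{Tr}\Lambda_{\mathbf a}=k\omega\,\kappa(A)_{\mathbf a}$.

Define $Y(A):\mathcal S\to\mathbb R^{m^k}$ by $(Y(A)X)_{\mathbf a}=\langle\Lambda_{\mathbf a},X\rangle/\sigma$, with $\sigma$ chosen so that $\mathbb EY^\top Y=\mathrm{Id}$. The number $\sigma^2$ is an explicit Wick sum. Lemmas 5.5 and 5.4 give
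$$\sigma^2\asymp m^kr^{k\omega/2-1},\qquad\|Y(A)\|\prec1.$$

**Lemma 8.1.** *After using $O(s)$ blocks, we can compute for each further group $A$ of $k$ blocks a matrix*
$$\hat Y(A)=Y(A)\mathrm{Ad}_U^\top+O_\prec(m^{-1/4}),$$
*with the same $U\in O(r)$ for all $A$.*

*Proof.* The diagrams in $\kappa(A,A')$ with exactly two crossing edges sum to $\frac12\langle\Lambda_{\mathbf a},\Lambda_{\mathbf a'}\rangle$. Apply Lemma 5.4 to the others:
$$K(A,A'):=\sigma^{-2}\Big(2\kappa(A,A')-\frac{(k\omega)^2}{r}\kappa(A)\kappa(A')^\top\Big)=Y(A)Y(A')^\top+O_\prec(m^{-1/2}).$$

Take groups $A_1,\dots,A_s,A_1',\dots,A_s'$. Stack the matrices $Y(A_i)/\sqrt s$ into $Y_*$, and define $Y_*'$ likewise. By Fact 5.2, both are within $O_\prec(m^{-1/4})$ of isometric embeddings. The block matrix $(K(A_i,A_j')/s)_{ij}$ equals $Y_*Y_*'^\top+O_\prec(m^{-1/2})$.

Let $C$ consist of its top $n$ left singular vectors. By Wedin's theorem, $Y_*^\top C=O+O_\prec(m^{-1/4})$ for an isometry $O:\mathbb R^n\to\mathcal S$. For every further group, we can then compute
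$$\tilde Y(A):=s^{-1/2}\,[K(A,A_1),\dots,K(A,A_s)]\,C=Y(A)O+O_\prec(m^{-1/4}).$$

Next take three fresh groups, and contract $\kappa(A,A',A'')/\sigma^3$ with $Y(A),Y(A'),Y(A'')$. By Lemma 5.4, all three flattenings are $O_\prec(\sqrt r)$, both before and after contraction. The expectation of the result is invariant, so it is a multiple of $J_0$.

The diagrams in which each group has cut two sum to $\mathrm{Tr}(\Lambda_{\mathbf a}\Lambda_{\mathbf a'}\Lambda_{\mathbf a''})$. By Schur's lemma, $\mathbb E\sum_{\mathbf a}(YX)_{\mathbf a}\Lambda_{\mathbf a}=\sigma X$. So these diagrams contribute exactly $J_0$ to the expectation.

Every other diagram has a flattening of norm $O_\prec(\sqrt{r/m})$. After contraction this flattening has $n$ rows, so its Frobenius norm is $O_\prec(r^{3/2}/\sqrt m)$. Since $\|J_0\|_F\asymp r^{3/2}$, the multiple is $1+O_\prec(m^{-1/2})$.

Now use $\tilde Y$ in place of $Y$, average over $s$ fresh triples, symmetrize, and divide by $\sqrt\chi$. By Fact 5.2, this is an instance of frame recovery with $\delta\prec m^{-1/4}$. Apply Theorem 6.1 and put $\hat Y=\tilde Y\hat O^\top$. ∎

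### 8.2 Removing Large Singular Values

Let $A=(A^1,\dots,A^{\omega/2})$ consist of $\omega/2$ groups of $k$ blocks. The corresponding $\varsigma$ from Section 7 satisfies $\varsigma\asymp\sigma^{\omega/2}$. Put $w(x)=(|x|^2/r)^{(k-1)\omega/2}$, and define $\tilde V$ like $V(A)$ but with last argument $w(x)\langle X,x^{\otimes\omega}\rangle$.

If $f$ is a form of bounded degree, then $\mathbb E[wf]=(1+O(1/r))\mathbb Ef$. The factor is known and depends only on the degree. Expanding cumulants into moments therefore shows that $\tilde VT_b$ is observable, and that
$$\|V(A)\|_F\prec\varsigma r^{\omega/2},\qquad\|\tilde V-V(A)\|_F\prec\varsigma r^{\omega/2-1}.\tag{6}$$

Take a further group $B$ of $k$ blocks, and set
$$\bar K=\frac{\kappa(A,B)}{\varsigma\sqrt\nu},\qquad\theta=m^{1/8},\qquad Q=(\mathrm{Id}+\bar K\bar K^\top/\theta^2)^{-1}.$$

**Lemma 8.2.** *We have $\|\mathrm{Id}-Q\|_F\prec r^{\omega/2}/\theta$ and $\|Q\tilde V\|\prec\theta\varsigma$.*

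*Proof.* The first bound follows from $\|\mathrm{Id}-Q\|_F\le\|\bar K\|_F/\theta$ and Lemma 5.4.

For $\mathbf b$ ranging over $B$, write $p^{\mathbf b}=p_{b_1}\cdots p_{b_k}$. The form $\nu^{-1}\mathbb E_B\sum_{\mathbf b}(W(B)X)_{\mathbf b}\,p^{\mathbf b}$ has degree $k\omega$ and depends linearly and equivariantly on $X\in\mathcal H$. By Fact 5.3(1), it equals $\lambda'w(x)\langle X,x^{\otimes\omega}\rangle$ for a scalar $\lambda'$.

Multiply this identity by $\langle X,x^{\otimes\omega}\rangle$, and average over $x$ and over a standard Gaussian $X$. By Lemma 5.5, the left side is $\asymp r^\omega$. Hence $\lambda'\asymp1$.

It follows that $\lambda'\tilde V=\nu^{-1}\mathbb E_B[K'W(B)]$ on $\mathcal H$, where $K'_{\mathbf a\mathbf b}$ is the joint cumulant of the outputs $\mathbf a$ and the single variable $p^{\mathbf b}$. This cumulant is the sum of the diagrams in which every component meets $B$.

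The connected ones sum to $\kappa(A,B)$. Apply Lemma 7.1(2) to them, and Lemma 7.1(3) to the others:
$$\lambda'\tilde V/\varsigma=\bar K\,W(B)/\sqrt\nu+O_\prec(1).$$
Now use $\|Q\|\le1$, $\|Q\bar K\|\le\theta$ and (3). ∎

The unknown matrix $W(B)$ was used only in the analysis.

### 8.3 The Initial Decoder

**Theorem 8.3.** *For a random harmonic network, $O(s)$ blocks suffice to construct a decoder $M:\mathcal H\to\mathcal H$ with $\|M-U_\omega\|\prec m^{-1/8}$.*

*Proof.* Note that $\mathcal H\subset\mathcal S^{\otimes\omega/2}$. Put $\beta=\omega!\,(\sigma/2)^{\omega/2}$. Given $A$ and $B$ as above, estimate $T_b$ by
$$\beta^{-1}P\Big(\bigotimes_i\hat Y(A^i)\Big)^\top Q\,\tilde VT_b.$$
The decoder averages this over $s$ fresh choices of $(A,B)$.

By Lemmas 8.1 and 8.2, each operator in the average is $U_\omega R+O_\prec(\theta m^{-1/4})$, where
$$R=\beta^{-1}P\Big(\bigotimes_iY(A^i)\Big)^\top Q\,\tilde V,\qquad\|R\|\prec\theta.$$
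The copies of $R$ are i.i.d., and their law is invariant under conjugation by $O(r)$. Hence $\mathbb ER=(\mathbb E\,\mathrm{Tr}R/N)\,\mathrm{Id}$. By Fact 5.2, their average is within $O_\prec(\theta/\sqrt s)=O_\prec(m^{-1/8})$ of this mean.

It remains to compute the trace. By Lemma 8.2 and (6), replacing $Q$ by $\mathrm{Id}$ and $\tilde V$ by $V(A)$ changes $\mathrm{Tr}R/N$ by $O_\prec(1/\theta)$.

Consider a diagram of $V(A)$ in which some $A^i$ has cut at least four. Its flattening at $A^i$ has norm $O_\prec(\varsigma r^{\omega/2-1}/\sqrt m)$. After contraction that flattening has $n$ rows. So the diagram contributes $O_\prec(r^{\omega/2}/\sqrt m)$ in Frobenius norm, and $O_\prec(m^{-1/2})$ to $\mathrm{Tr}R/N$.

In every remaining diagram, each $A^i$ has cut two. The root has no loops, so all these $\omega$ edges end at the root. These diagrams sum to $\beta\bigotimes_iY(A^i)$, and contribute exactly $1$ to $\mathbb E\,\mathrm{Tr}R/N$. ∎

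**Theorem 8.4.** *Fix an even $\omega\ge4$ and $0<\gamma\le1$, and let $r^\gamma\le d\le e^r$. For a random dense network, an algorithm using $r^{O(1)}$ samples and $d\,r^{O(1)}$ time achieves the following with probability $1-o(1)$. For one $U\in O(r)$ and all but $o(d)$ outputs $b$,*
$$\|\hat T_b-U_\omega T_b\|_F\le r^{-\gamma/10}\|T_b\|_F.$$

*Proof.* Keep the diagrams with loops. Lemma 5.4 is unchanged. Lemma 5.5 still holds: all Wick terms are nonnegative, and the wire count in Lemma 5.4 gives $\mathbb ED_G^2\le r^e$. So Lemma 8.1 holds as well.

Use the preceding decoder with $V(A)$ in place of $Q\tilde V$, where $V(A)$ now acts on all symmetric tensors. Then $\|R\|_F\prec r^{\omega/2}$, and $\mathbb ER$ is a multiple of $P$. Root loops vanish on $\mathcal H$, so the same trace computation shows that the multiple is $1+O_\prec(m^{-1/2})$.

Averaging in Frobenius norm gives $\|M-U_\omega P\|_F\prec r^{\omega/2}m^{-1/4}$. By Fact 5.3(4), the same bound holds for $M-U_\omega$. Only $O(sm)=o(d)$ outputs were used. Every other $T_b$ is independent of $M$, so $\|(M-U_\omega)T_b\|\prec r^{\omega/2}m^{-1/4}$. Sampling error is treated in Section 9.2. ∎

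## 9 Refinement

**Theorem 9.1.** *Fix an even $\omega\ge4$ and $\gamma>0$. There are $c,C>0$ such that the following holds for $r^\gamma\le d\le e^r$ and $\exp(-r^c)\le\varepsilon\le1$. Given $(r/\varepsilon)^C$ samples from a random harmonic network, an algorithm running in time $d\,(r/\varepsilon)^C$ outputs $\hat T$ with $d_{\mathsf G}(T,\hat T)\le\varepsilon$. It succeeds with probability $1-o(1)$ as $r\to\infty$, over the network, the samples and its own coins.*

### 9.1 The Update and Its Linearization

For a group $B$ of $k$ blocks, Schur's lemma and Lemma 5.5 give
$$\mathbb E[PW(B)^\top V(B)]=\lambda\nu\,\mathrm{Id}_{\mathcal H}$$
with an explicit $\lambda\asymp1$.

Given a decoder $M$ and a fresh group $B$, compute $\hat W$ and $\hat V$ by evaluating the diagrams of $W(B)$ and $V(B)$ at the estimates $\hat T_a$. For a step size $\eta$, update every output by
$$\hat T_b\leftarrow\hat T_b+\frac{\eta}{\lambda\nu}P\hat W^\top\big(V(B)T_b-\hat V\hat T_b\big).\tag{7}$$
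This is again a decoder, with
$$M'=M+\frac{\eta}{\lambda\nu}P\hat W^\top(V-\hat VM).$$
Replacing $M$ by $U_\omega M$ replaces $M'$ by $U_\omega M'$. So we may assume $M=\mathrm{Id}+\Delta$ with $\Delta$ small.

Let $V'(\Delta)$ be the derivative of $V(B)$ when each $T_a$ moves in the direction $\Delta T_a$. Define
$$\mathcal L\Delta=(\lambda\nu)^{-1}\,\mathbb E[PW^\top V'(\Delta)].$$
Lemma 7.1(1) gives $\|\mathcal L\Delta\|=O(\|\Delta\|)$. Since $B$ is independent of $\Delta$, we can expand (7) multilinearly and apply Lemma 7.1(1,2) to each term:
$$\Delta'=\Delta-\eta(\Delta+\mathcal L\Delta)+O_\prec\big((m^{-1/2}+\|\Delta\|)\|\Delta\|\big).\tag{8}$$

For an $r\times r$ matrix $X$, let $\iota(X)=P(X\otimes\mathrm{Id}^{\otimes(\omega-1)})P$. The image $\mathfrak g$ of the antisymmetric matrices is the Lie algebra of the group $\{U_\omega\}$ acting on $\mathcal H$.

**Lemma 9.2.** *On $\mathfrak g$, we have $\mathcal L=-1$ exactly. As an operator for the Frobenius norm, $\mathcal L$ is within $O(1/r)$ of the map that equals $-1$ on $\mathfrak g$, $1$ on $\iota(\mathcal S)$, $k$ on $\mathbb RP$, and $0$ on the orthogonal complement of these spaces.*

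*Proof.* If $M=U_\omega$, then $\hat VM=V$. Differentiating gives the first claim. Multilinearity gives $\mathcal LP=kP$.

Each term of $\mathcal L\Delta$ is a network with $\Delta^\top$ at one vertex $v$ and $P$ at the others. It is divided by $\lambda r^{e_0}$, where $e_0$ is the number of edges of $H-0$. Expand the projections at the other vertices by Fact 5.3(4).

Each closed cycle of wires contributes a factor $r$. Such a cycle either contains an edge of $H-\{0,v\}$, or contains a pairing of two $G$-ports of one vertex. Each such pairing comes with a factor $O(1/r)$. So the resulting wiring has coefficient $O(r^{-(\omega-1)})$ if $v$ is adjacent to $0$, and $O(r^{-\omega})$ otherwise.

By tracelessness, a wiring vanishes if it joins two indices on the same side of $\Delta$, or on the same side of the resulting operator. Suppose it traces out $q$ pairs of indices of $\Delta$. It then has $q$ wires running from the input to the output, and its norm as a map for the Frobenius norm is at most $r^q$.

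If $v$ is adjacent to $0$, one $H$-port of $v$ is wired to the output, so $q\le\omega-1$. Only the terms with the largest possible $q$ can exceed $O(1/r)$. Hence, for some scalars $\alpha,\alpha'$,
$$\mathcal L\Delta=\alpha\,\iota\iota^*(\Delta^\top)+\alpha'\,\mathrm{Tr}(\Delta)P+O(\|\Delta\|_F/r).$$
The main term vanishes on the orthogonal complement of the range of $\iota$. It is scalar on each of $\mathfrak g$, $\iota(\mathcal S)$ and $\mathbb RP$.

It remains to compare the first two scalars. Let $X$ be traceless. With the symmetrizer in place of $P$, expanding over permutations gives $\|\iota(X)\|_F^2=b\|X\|_F^2$, where $b\asymp r^{\omega-1}$ does not depend on $X$.

The symmetrizer minus $P$ is an invariant projection of rank $O(r^{\omega-2})$. Restoring $P$ therefore changes $\iota(X)$ by $O(r^{(\omega-3)/2})\|X\|_F$ in Frobenius norm. So the scalars of $\iota\iota^*$ on $\mathfrak g$ and on $\iota(\mathcal S)$ have ratio $1+O(1/r)$. Transposition acts on these spaces with opposite signs, which proves the lemma. ∎

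### 9.2 Proof of Theorem 9.1

Start from Theorem 8.3. A *round* applies (7) with the step sizes $1,\frac12,\frac1{k+1}$, and repeats this triple $t=\omega/2+1$ times. Each update uses a fresh group.

Let $\mathcal Q$ be the product of the three maps $\mathrm{Id}-\eta(\mathrm{Id}+\mathcal L)$. By Lemma 9.2, it fixes $\mathfrak g$ and has norm $O(1/r)$ on the quotient by $\mathfrak g$, for the Frobenius norm.

Let $\delta=\|\Delta\|$, so that $\|\Delta\|_F\le r^{\omega/2}\delta$. Then
$$\mathcal Q^t\Delta=X+O(\delta/r)\qquad\text{for some }X\in\mathfrak g.$$
Since $\mathcal L$ is also bounded for the operator norm, $\|X\|=O(\delta)$. Moreover $e^X=U_\omega$ for some rotation $U$. By (8), the decoder after one round satisfies
$$\|M-U_\omega\|\prec(m^{-1/2}+\delta)\,\delta.$$

Each round thus reduces the error by a fixed power of $r$. After $O(\log(r/\varepsilon)/\log r)$ rounds, it is at most $\varepsilon/(4\sqrt N)$. If $c$ is small enough, the rounds use fewer than $r^\gamma/2$ outputs and their failure probabilities sum to $o(1)$.

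With probability $1-o(1)$, all $\|T_b\|_F\le2\sqrt N$. The identity $\hat T_b=MT_b$ holds for every output, including those already used, by linearity of cumulants. This gives $d_{\mathsf G}\le\varepsilon/2$ with exact moments.

**Sampling error.** The algorithm needs only moments of bounded order that involve at most one output outside its blocks. The corresponding monomials have variance $r^{O(1)}$. Median-of-means estimates all of them to error $\zeta$ from $r^{O(1)}\zeta^{-2}$ samples, since $\log d\le r$.

For a small enough $\zeta=r^{-O(1)}$, the errors in Lemma 8.1 are absorbed in its stated bounds. The matrix $Q$ is a Lipschitz function of $\bar K$. The initial estimates are therefore $MT_b+O(r^{O(1)}\zeta)$, with $M$ as in Theorem 8.3 or 8.4. This $M$ depends only on the used tensors, the seeds and the algorithm's coins, so it is independent of the unused tensors. This completes the proof of Theorem 8.4. Since $k=O_\omega(1/\gamma)$, this stage takes $r^{O_\omega(1/\gamma)}$ samples.

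Finally, compare the actual refinement with the exact one started from the same $M$. The update (7) is a polynomial of bounded degree in quantities of size $r^{O(1)}$, so each step amplifies discrepancies by at most $r^{O(1)}$. The total amplification is $(r/\varepsilon)^{O(1)}$. Taking $\zeta=(\varepsilon/r)^{C'}$ for a large constant $C'$ finishes the proof. ∎

## Appendix A: Information-Theoretic Lower Bound

**Theorem A.1.** *Fix an even $\omega\ge4$ and $0<\gamma\le1/(36\omega)$, and let $d\le r^\gamma$. Given at most $r^{1/(90\omega\gamma)}$ samples from a random harmonic network, any estimator achieves $d_{\mathsf G}\le\sqrt N/2$ with probability $o(1)$.*

We show that a few numbers determine the output law to high accuracy in total variation. We use standard facts of Malliavin calculus from [NP, Nua]: the product formula, the covariance identity, the dimension-free Meyer inequalities, and the equivalence of Gaussian Sobolev norms on polynomials of bounded degree.

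*Proof.* Put $f=p/\sqrt{\omega!N}$, $\rho=r^{-1/(9\omega)}$ and $K=\lfloor1/\gamma\rfloor$. Then $d\le\rho^{-1/4}$ and $d^K\le r$.

Call a network *good* if $|\langle T_a,T_b\rangle/N-\delta_{ab}|\le r^{-1/3}$ for all $a,b$, and every proper flattening of every $T_a/\sqrt N$ has norm at most $r^{-1/3}$. By Fact 5.1, the network is good with probability $1-o(1)$. Fix a good network.

*Step 1: connected diagrams are small.* Consider a connected loopless diagram on $j\ge3$ of the tensors $T_a/\sqrt N$, with repetitions and open legs allowed. A spanning tree has at least $(j-2)/(\omega-1)\ge j/(3\omega)$ internal vertices.

Contract the tensors in order of distance from a leaf. Each internal vertex has an earlier and a later neighbour, so it acts through a proper flattening. The diagram therefore has Frobenius norm $O(\rho^j)$.

Let $L$ be the Ornstein–Uhlenbeck generator. Define $\Gamma_a=f_a$ and $\Gamma_{\mathbf ab}=\langle\nabla f_b,-\nabla L^{-1}\Gamma_{\mathbf a}\rangle$. By the product formula, the Hermite coefficients of $\Gamma_{\mathbf a}$ are bounded combinations of such diagrams. Hence $\|\Gamma_{\mathbf a}\|_{L^2}=O(\rho^{|\mathbf a|})$ for $3\le|\mathbf a|\le K+1$.

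Set $\vartheta_{ab}=\mathbb E\Gamma_{ab}-\delta_{ab}$, and $\vartheta_{\mathbf a}=\mathbb E\Gamma_{\mathbf a}$ for $3\le|\mathbf a|\le K$. In all cases $|\vartheta_{\mathbf a}|=O(\rho^{|\mathbf a|})$.

*Step 2: smooth test functions.* Suppose the partial derivatives of $\varphi$ of order $j$ are $O(\rho^{-j/2})$ for $j\le2K+1$. Let $z\sim\mathcal N(0,\mathrm{Id}_d)$. The semigroup solution of $\nabla^2\psi(y)-y\cdot\nabla\psi(y)=\varphi(y)-\mathbb E\varphi(z)$, where $\nabla^2$ is the Laplacian, obeys the same bounds for $j\ge1$.

The covariance identity reads
$$\mathbb E[\Gamma_{\mathbf a}h(f)]=\mathbb E\Gamma_{\mathbf a}\,\mathbb Eh(f)+\sum_b\mathbb E[\Gamma_{\mathbf ab}\,\partial_bh(f)].$$
Applying it repeatedly gives
$$\mathbb E\varphi(f)=\mathbb E\varphi(z)-\sum_{2\le|\mathbf a|\le K}\vartheta_{\mathbf a}\,\mathbb E\partial_{\mathbf a}\psi(f)-\sum_{|\mathbf a|=K+1}\mathbb E[\Gamma_{\mathbf a}\,\partial_{\mathbf a}\psi(f)].$$
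Apply this formula again to each $\partial_{\mathbf a}\psi$, stopping once more than $K$ derivatives have been taken in total. The stopped terms of total order $j$ sum to $O((d\rho^{1/2})^j)$. Thus
$$\mathbb E\varphi(f)=\mathcal P_\varphi(\vartheta)+O(\rho^{K/4}).\tag{9}$$
Here $\mathcal P_\varphi$ is a polynomial of degree at most $K$, with coefficients of size $r^{O(1)}$, that does not depend on the network.

*Step 3: bounded test functions.* Let $\Xi_{ab}=\langle\nabla f_a,\nabla f_b\rangle/\omega$. The nonconstant Hermite coefficients of $\Xi_{ab}$ are partial contractions of two tensors. So $\Xi-\mathrm{Id}$, measured in Frobenius norm, has every fixed Sobolev norm $O(dr^{-1/3})=O(r^{-1/4})$.

Let $\xi$ be a smooth cutoff in $\|\Xi-\mathrm{Id}\|_F^2$, equal to one near zero and vanishing beyond $1/4$. Then $\xi=1$ except with probability $O(r^{-K})$.

On the support of $\xi$, the fields $v_a=\omega^{-1}\sum_b(\Xi^{-1})_{ab}\nabla f_b$ satisfy $\langle v_a,\nabla(h\circ f)\rangle=\partial_ah(f)$. After a slightly wider cutoff, their Sobolev norms are $O(\sqrt d)$. Integration by parts and Meyer's inequalities give
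$$|\mathbb E[\xi\,\partial_{\mathbf a}h(f)]|=O(d^{|\mathbf a|/2})\|h\|_\infty\qquad(|\mathbf a|\le2K).\tag{10}$$

Now let $\varphi$ be any test function in $C_c^\infty$ with $|\varphi|\le1$, and let $\mathsf H_t$ be the heat semigroup. Put $\bar\varphi=\varphi-(\mathrm{Id}-\mathsf H_\rho)^K\varphi$. This is a combination of the functions $\mathsf H_{i\rho}\varphi$ with $i\ge1$, so it satisfies the hypothesis of Step 2. Moreover,
$$\varphi-\bar\varphi=(-\nabla^2/2)^K\int_{[0,\rho]^K}\mathsf H_{t_1+\dots+t_K}\varphi\,dt.$$
By (10), $|\mathbb E(\varphi-\bar\varphi)(f)|=O((\rho d^2)^K+r^{-K})=O(\rho^{K/2})$.

Together with (9), this shows that two good networks whose vectors $\vartheta$ agree to a suitable precision $r^{-O(1)}$ have laws within $O(\rho^{K/4})$ in total variation.

*Step 4: counting.* The vector $\vartheta$ has $O(r)$ bounded entries. So the good networks split into $\exp(O(r\log r))$ such classes. The number of samples is at most $\rho^{-K/5}$. Replacing them by samples from a fixed representative of the class therefore changes the success probability by $o(1)$.

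It remains to bound, for a fixed $\hat T$, the probability that $T$ is good and $d_{\mathsf G}(T,\hat T)\le\sqrt N/2$. On this event, $\langle T_1,U_\omega\hat T_1\rangle\ge\frac12\sqrt N\|\hat T_1\|_F>0$ for some $U$. A net of $O(r)$ at a small constant scale has size $e^{O(r^2)}$, so the probability is at most $\exp(O(r^2)-\Omega(N))$. Since $N\asymp r^\omega$, the sum over all classes is $o(1)$. ∎
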